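# The tolerances of the spectral residual method: sharp worst-case rates for convex gradients and cocoercive equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The line search of the spectral residual method DF-SANE lets the merit function $\|F\|^p$, $p\in\{1,2\}$, grow by summable tolerances $\eta_k$. Its convergence theory treats all these choices alike, whereas its original implementation takes $p=2$ and $\eta_k$ proportional to $(1+k)^{-2}$. We determine the effect of the choice on cocoercive equations with a bounded level set, assuming nonincreasing tolerances, positive spectral coefficients and a common steplength for the two trial directions. For gradients of convex functions, with the Barzilai–Borwein coefficient and a sufficiently large upper safeguard, the worst-case residual after $k$ iterations is $O(1/k)$ if and only if $p=2$ and $\eta_k$ has exact order $k^{-2}$. No choice does better. For general cocoercive mappings the worst-case residual has exact order $(\sum_{i<k}\sqrt{\eta_i})^{-2/(4-p)}$, which for the same choice is $1/\log k$. Worst cases are taken over all dimensions, and the results hold for every memory length.

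## 1 Introduction

We study how fast the derivative-free spectral residual method DF-SANE of La Cruz, Martínez and Raydan [13] solves

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is *cocoercive*, that is, for some $L>0$,

$$\langle F(x)-F(y),x-y\rangle\ge \frac1L\|F(x)-F(y)\|^2\quad\text{for all }x,y. \tag{2}$$

Every $L$-Lipschitz gradient of a convex function satisfies (2) [1]. So does $I-Q$, with $L=2$, when $Q$ is nonexpansive. The Jacobian $J$, where it exists, may be singular on large regions.

DF-SANE moves along $\pm F(x_k)$ and starts each line search from a Barzilai–Borwein step [2]. It allows $\|F\|^p$ to exceed its recent values by a tolerance $\eta_k$. The global theorem of [13] gives limit points at which $\langle JF,F\rangle=0$, and these need not be solutions when $J$ is only semidefinite. That theorem holds for $p=1,2$ and for all positive summable tolerances. The experiments of [13] use

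$$p=2,\qquad \eta_k=\eta_0/(1+k)^2, \tag{3}$$

with $\eta_0=\|F(x_0)\|$, and no reason is given for this choice. We ask whether there is one.

Table 1 contains the answer. On convex gradients, (3) is optimal. Up to bounded factors, it is the *only* optimal choice among all nonincreasing summable tolerances. On general cocoercive mappings the same choice needs $\exp(\Theta(1/\varepsilon))$ iterations, in the worst case, to reach $\|F\|\le\varepsilon$.

| | $1<q<2$ | $q=2$ | $q>2$ |
|---|---|---|---|
| convex gradients, $p=2$ | $k^{-q/2}$ | $k^{-1}$ | $1$ |
| convex gradients, $p=1$ | $k^{-(2-q)}$ | $(\log k)^{-2}$ | $1$ |
| cocoercive, $p=2$ | $k^{-(2-q)/2}$ | $(\log k)^{-1}$ | $1$ |
| cocoercive, $p=1$ | $k^{-(2-q)/3}$ | $(\log k)^{-2/3}$ | $1$ |

*Table 1: Exact order of the worst-case residual $\|F(x_k)\|$ for $\eta_k=\eta_0(1+k)^{-q}$.*

The worst case is taken over all dimensions, with $L$, the tolerances and a sufficiently large bound on the level set held fixed. The lower bound $k^{-q/2}$ uses the Barzilai–Borwein coefficient with a large upper safeguard. Throughout, the spectral coefficients are positive and the two trial directions share one steplength. The second condition is a restriction, since [13] updates the two steplengths separately. Section 3 explains why some such restriction is needed.

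The closest earlier work is that of Grapiglia and Chorobura [8]. For methods of this type, they bound the cost of reaching approximate stationarity, and they obtain logarithmic complexity for strongly monotone $F$. La Cruz [12] adapts the scheme to monotone equations. Birgin and Martínez [3] reach stationary points of $\|F\|^2$ by adding non-residual directions, and Meli et al. [16] study the choice of the spectral coefficient. Other methods that avoid objective values have $O(1/k)$ guarantees on convex problems; see, for example, [15]. We know of no earlier rate for the residual of DF-SANE under (2) alone, and of no result that singles out a tolerance sequence.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, and $x_*$ is a solution of (1).
- $f=\|F\|^p$, where $p\in\{1,2\}$ is the parameter called *nexp* in [13].
- $\phi_k=\|F(x_k)\|$, $f_k=f(x_k)$ and $r_k=\|x_k-x_*\|$.
- $\eta=\sum_{i\ge0}\eta_i$ and $S_k=\sum_{i<k}\sqrt{\eta_i}$.
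- $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants for $k\ge1$.

## 2 The tolerances in the nonmonotone line search

DF-SANE accepts a trial point $x=x_k\mp\alpha\sigma_kF(x_k)$ when

$$f(x)\le \bar f_k+\eta_k-\gamma\alpha^2f_k,\qquad \bar f_k=\max\{f_i:\max(0,k-M+1)\le i\le k\}. \tag{4}$$

The maximum comes from Grippo, Lampariello and Lucidi [9]. The tolerance and the quadratic forcing term come from Li and Fukushima [14]. In [13] the tolerance serves to make the backtracking finite. It has two further effects, which we describe informally for $p=2$.

First, it sets a speed. Where $F$ is constant, (4) reduces to $\gamma\alpha^2\phi_k^2\le\eta_k$, so damped steps have length of order $\sqrt{\eta_k}$. The distance that they can cover in $k$ iterations is then of order $S_k$. This favors large tolerances.

Second, it sets a floor. When $\phi_k$ is much smaller than $\sqrt{\eta_k}$, the test accepts every first trial. Undamped Barzilai–Borwein steps can cycle on convex functions [5], so the residual may stay at that level. This favors small tolerances.

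The two effects balance at $\eta_k\asymp k^{-2}$, where $S_k\asymp\log k$. Whether this distance suffices depends on $F$. For a gradient, we show that the path needed to reduce the residual by a factor $\varepsilon$ has length $O(\sqrt{\log(1/\varepsilon)})$, as long as the residual stays above the floor. For a cocoercive mapping, we build a polygonal spiral whose flat sides have total length of order $1/\varepsilon$.

## 3 Model algorithm and convergence

Assume that $F$ satisfies (2) and that $F(x_*)=0$. Fix $\gamma\in(0,1)$, $0<\sigma_{\min}<\sigma_{\max}$, $0<\tau_{\min}<\tau_{\max}<1$, an integer $M\ge1$, and a positive, nonincreasing, summable sequence $\{\eta_k\}$.

**Algorithm DF-SANE (with a common steplength).**

**Step 1.** Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and set $\alpha\leftarrow1$.

**Step 2.** If $x_k-\alpha\sigma_kF(x_k)$ satisfies (4), take it as $x_{k+1}$. Otherwise, if $x_k+\alpha\sigma_kF(x_k)$ satisfies (4), take it as $x_{k+1}$. If both fail, replace $\alpha$ by a number in $[\tau_{\min}\alpha,\tau_{\max}\alpha]$ and repeat Step 2.

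We write $\alpha_k$ for the accepted value of $\alpha$, and $x_{k+1}=x_k-t_kF(x_k)$, so that $|t_k|=\alpha_k\sigma_k$. Step $k$ is *short* if $|t_k|\le1/L$ and *long* otherwise. By (4), $f_k\le f_0+\eta$ for all $k$.

**Remark.** For monotone $F$, the safeguarded coefficient used in [13] is always positive. The model algorithm of [13] also allows negative coefficients and separate steplengths, and either freedom can prevent convergence under (2). Let $n=1$ and let $F$ be a positive constant on a long interval. Once the last $M$ iterates and the trial points lie in that interval, (4) reads $\gamma\alpha^2f_k\le\eta_k$ on both sides. If $\sigma_k<0$, the accepted step leads away from the solution. The same happens for large $k$ if $\sigma_k>0$, the first steplength is always reduced by $\tau_{\max}$, and the second by $\tau_{\min}$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $L$, the parameters above, the tolerance sequence and, once it is introduced, a distance bound $D$. They never depend on $k$, $n$ or the choices made in Steps 1 and 2. We define

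$$w_k=\langle F(x_k),x_k-x_*\rangle,$$

and observe that $w_k\ge\phi_k^2/L$ by (2).

**Proposition 1.** *The iteration is well defined, and:*

*(a) if step $k$ is short, then $t_k>0$, $\phi_{k+1}\le\phi_k$ and $t_kw_k\le r_k^2-r_{k+1}^2$;*

*(b) $|t_k|\ge c\min\{1,\sqrt{\eta_k/f_k}\}$;*

*(c) $\phi_{k+1}\le(1+L\sigma_{\max})\phi_k$.*

*Proof.* Put $\Delta=F(x-tF(x))-F(x)$. By (2), $-t\langle\Delta,F(x)\rangle\ge\|\Delta\|^2/L$. Expanding $\|F(x)+\Delta\|^2$ for both signs of $t$ gives

$$\|F(x-tF(x))\|\le\|F(x)\|\le\|F(x+tF(x))\|\quad\text{for }0<t\le1/L. \tag{5}$$

So, when $\alpha\sigma_k\le1/L$, the second trial point satisfies (4) only if the first one does. Hence a short step has $t_k>0$ and $\phi_{k+1}\le\phi_k$. Moreover,

$$r_k^2-r_{k+1}^2=2t_kw_k-t_k^2\phi_k^2\ge t_kw_k.$$

By (5), the first trial point is accepted whenever $\alpha\sigma_k\le1/L$ and $\gamma\alpha^2f_k\le\eta_k$. Thus the backtracking is finite. Each reduction multiplies $\alpha$ by at least $\tau_{\min}$, which gives (b). Finally, (c) holds because $F$ is $L$-Lipschitz. □

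Define $\theta=\gamma(1+L\sigma_{\max})^{-4}$ and $B=2/\theta$. A set of consecutive indices is a *stretch* if $f_i>B\eta_i$ for each of its elements $i$. The next proposition shows that long steps cover little distance within a stretch, whatever the memory $M$.

**Proposition 2.**

*(a) If $l\ge i$, then $f_l\le\max\{Cf_i,B\eta_i\}$.*

*(b) If $\{i,\dots,k\}$ is a stretch, the sum of $\phi_l$ over its long steps $l$ is at most $C\phi_i$.*

*Proof.* Let $E_l=\max\{\bar f_l,B\eta_l\}$ and $\rho=(1+\theta/2)/(1+\theta)<1$. If step $l$ is long, then $\alpha_l>1/(L\sigma_{\max})$, and Proposition 1(c) gives $\gamma\alpha_l^2f_l\ge\theta f_{l+1}$. By (4),

$$f_{l+1}\le\frac{\bar f_l+\eta_l}{1+\theta}\le\rho E_l.$$

If step $l$ is short, then $f_{l+1}\le f_l$. Therefore $\{E_l\}$ is nonincreasing and, by induction on $l'$,

$$f_{l'}\le\rho E_l\quad\text{for all }l'>l,\text{ whenever step }l\text{ is long}. \tag{6}$$

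Proposition 1(c) gives $f_l\le Cf_i$ for $i\le l\le i+M-1$. Hence $E_{i+M-1}\le\max\{Cf_i,B\eta_i\}$, and (a) follows.

In (b), the indices $l<i+M-1$ contribute at most $C\phi_i$. The remaining ones satisfy $f_l\le E_l\le Cf_i$. Divide the long steps among them into residue classes modulo $M$. If $l<l'$ belong to one class, then $l'\ge l+M$. Since $l'$ lies in the stretch, (6) gives $E_{l'}=\bar f_{l'}\le\rho E_l$. So the contribution of each class is bounded by a geometric series with first term $C\phi_i$ and ratio $\rho^{1/p}$. □

We now bound the length of the path. Part (b) below rests on a discrete form of the classical estimate of $\int t\|\dot x\|^2dt$ for convex gradient flows [4]. Related bounds for gradient descent appear in [10].

**Proposition 3.** *Assume that $r_i\le D$ for all $i$, and let $I$ be a finite stretch.*

*(a) $\sum_{i\in I}|t_i|\phi_i^2\le C$.*

*(b) For $\nu\in\mathbb Z$, let $\Lambda_\nu$ be the sum of $|t_i|\phi_i$ over those $i\in I$ with $2^\nu\le\phi_i<2^{\nu+1}$. If $F=\nabla\Phi$ with $\Phi$ convex, then $\sum_\nu\Lambda_\nu^2\le C$.*

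*Proof.* For a long step, both $|t_i|w_i$ and $|r_i^2-r_{i+1}^2|$ are at most $2D\sigma_{\max}\phi_i$. Since $\phi_i\le LD$, Propositions 1(a) and 2(b) give

$$\sum_{i\in I}|t_i|w_i\le C. \tag{7}$$

This implies (a).

For (b), we use

$$\Phi(x_{l+1})\le\Phi(x_l)-t_l\phi_l^2+\tfrac L2t_l^2\phi_l^2.$$

For a short step this gives $|t_l|\phi_l^2\le2(\Phi(x_l)-\Phi(x_{l+1}))$. For a long step the same holds after adding $C\phi_l^2$ to the right-hand side. By Proposition 2(b) and convexity, for every $i\in I$,

$$\sum_{l\in I,\ l\ge i}|t_l|\phi_l^2\le2(\Phi(x_i)-\Phi(x_*))+C\phi_i^2\le Cw_i.$$

Multiplying by $|t_i|$, summing over $i$ and using (7), we obtain

$$\sum_{i,l\in I,\ i\le l}|t_i||t_l|\phi_l^2\le C.$$

If $i$ and $l$ contribute to the same $\Lambda_\nu$, then $\phi_i\le2\phi_l$. So $\sum_\nu\Lambda_\nu^2$ is at most four times the last sum. □

Theorem 1 gives the upper bounds of Table 1. They hold for the last iterate.

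**Theorem 1.** *Assume that $F$ satisfies (2), that $\{x_k\}$ is generated by the algorithm above, and that $r_k\le D$ for all $k$. Then, for $k\ge1$:*

*(a) $\phi_k\le CS_k^{-2/(4-p)}$;*

*(b) if $F$ is a convex gradient and $p=1$, then $\phi_k\le CS_k^{-2}$;*

*(c) if $F$ is a convex gradient, $p=2$ and $\eta_k\asymp k^{-q}$ with $1<q\le2$, then $\phi_k\le Ck^{-q/2}$.*

*Proof.* Fix $k$ with $\phi_k>0$. Let $j\le k$ be the smallest index such that $I=\{j,\dots,k-1\}$ is a stretch, possibly empty. Set $\eta_{-1}=\eta_0$. We claim that

$$f_i\le C\eta_{j-1}\quad\text{for all }i\ge j. \tag{8}$$

For $j\ge1$ this follows from $f_{j-1}\le B\eta_{j-1}$ and Proposition 2(a). For $j=0$ it follows from $\phi_i\le LD$. Since the tolerances are nonincreasing, (8) gives

$$S_j\le\eta/\sqrt{\eta_{j-1}}\le C\phi_k^{-p/2}. \tag{9}$$

Propositions 2(a) and 1(b) give

$$\phi_i\ge c\phi_k\quad\text{and}\quad\sqrt{\eta_i}\le C|t_i|\phi_i^{p/2}\qquad\text{for }i\in I. \tag{10}$$

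(a) By (10) and Proposition 3(a),

$$S_k-S_j\le C\phi_k^{p/2-2}\sum_{i\in I}|t_i|\phi_i^2\le C\phi_k^{p/2-2}.$$

Since $p\le2$ and $\phi_k\le LD$, (9) gives the same bound for $S_j$. So $S_k\le C\phi_k^{-(4-p)/2}$.

(b) By (10), $\Lambda_\nu=0$ unless $2^{\nu+1}>c\phi_k$. Since each $\Lambda_\nu$ is at most $C$,

$$S_k-S_j\le C\sum_\nu2^{-\nu/2}\Lambda_\nu\le C\phi_k^{-1/2}.$$

Adding (9) proves the claim.

(c) By (8) and (10), at most $\log_2(C\sqrt{\eta_{j-1}}/\phi_k)$ of the numbers $\Lambda_\nu$ are nonzero. By (10), the Cauchy–Schwarz inequality and Proposition 3(b),

$$(S_k-S_j)^2\le C\Big(\sum_\nu\Lambda_\nu\Big)^2\le C\log\frac{C\sqrt{\eta_{j-1}}}{\phi_k}.$$

Equivalently,

$$\phi_k\le C\sqrt{\eta_{j-1}}\,\exp\big(-c(S_k-S_j)^2\big).$$

Put $u=\log\frac{1+k}{1+j}$. Since $q\le2$, we have $S_k-S_j\ge cu$ and $\sqrt{\eta_{j-1}}\le Ck^{-q/2}e^u$. Hence $\phi_k\le Ck^{-q/2}e^{u-cu^2}$, and the last factor is bounded independently of $u$. □

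**Corollary 1.** *Assume that $F$ satisfies (2), that (1) has a solution and that $\sum_k\sqrt{\eta_k}=\infty$. Then $F(x_k)\to0$. If, in addition, the solution set is bounded, then $\{x_k\}$ is bounded, so Theorem 1 applies.*

*Proof.* If $f_k\le B\eta_k$ infinitely often, Proposition 2(a) gives $f_k\to0$. Otherwise, all large indices form a stretch. The long steps then have finite total length by Proposition 2(b), and the short steps do not increase $r_k$. So $\{r_k\}$ is bounded, and Theorem 1(a) gives $\phi_k\to0$.

Now suppose that all solutions lie strictly inside the sphere $\|z-x_*\|=R$, and let $\delta>0$ be the minimum of $\|F\|$ on that sphere. There $\langle F(z),z-x_*\rangle\ge\delta^2/L$. Monotonicity along rays from $x_*$ gives $\|F\|\ge\delta^2/(LR)$ outside the sphere. So only finitely many iterates lie outside it. □

**Corollary 2.** *Let $\Phi$ be convex, with a Lipschitz gradient $F$ and a nonempty bounded set of minimizers. With the choice (3), both $\|F(x_k)\|$ and $\Phi(x_k)-\min\Phi$ are $O(1/k)$.*

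*Proof.* Use Corollary 1, Theorem 1(c) and $\Phi(x_k)-\min\Phi\le\phi_kr_k$. □

## 4 Worst-case results

Fix $L$ and $D$. Let $\mathcal C$ be the class of problems $(F,x_0)$, in any dimension, such that $F$ satisfies (2) and has a zero $x_*$ with

$$f(x)\le f(x_0)+\eta\ \Longrightarrow\ \|x-x_*\|\le D.$$

This is the bounded level set hypothesis of [13, Corollary 3], and it implies $r_k\le D$ for all $k$. Let $\mathcal G\subset\mathcal C$ consist of the problems in which $F$ is the gradient of a convex function. The level set always contains a ball of radius $\eta^{1/p}/L$, so $D$ cannot be arbitrarily small. We assume that

$$(LD/4)^p\ge2\eta. \tag{11}$$

We also fix an *implementation*, by which we mean deterministic rules that make the choices in Steps 1 and 2 from the points and residuals observed so far. Let $W_k(\mathcal C)$ and $W_k(\mathcal G)$ be the suprema of $\|F(x_k)\|$ over the two classes.

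The implementation is *spectral* if $\sigma_0$ is a fixed number, $\sigma_{\max}\ge\max\{3\sigma_0,11/L\}$, and

$$\sigma_k=\frac{\|x_k-x_{k-1}\|^2}{\langle x_k-x_{k-1},F(x_k)-F(x_{k-1})\rangle}$$

whenever this quotient is defined and belongs to $[\sigma_{\min},\sigma_{\max}]$. In [13], $\sigma_0=1$ and $\sigma_{\max}=10^{10}$.

The following lemma takes care of the level set in all our examples.

**Lemma 1.** *Let $F_0$ satisfy (2) with $L/2$ in place of $L$. Assume that $F_0(0)=0$, $\|x_0\|\le D/2$ and $\|F_0(x_0)\|^p\le\eta$. Then there is $(F,x_0)\in\mathcal C$ with $F=F_0$ on the ball $\|x\|\le D/2$. If $F_0$ is a convex gradient, then $(F,x_0)\in\mathcal G$.*

*Proof.* Let $\Pi$ be the projection onto that ball, and put $F=F_0+\frac L2(I-\Pi)$. The second term is a convex gradient that satisfies (2) with $L/2$. So $F$ satisfies (2). If $\|x\|>D$, then $\|F(x)\|\ge\langle F(x),x\rangle/\|x\|>LD/4$. By (11), $f(x)>2\eta\ge f(x_0)+\eta$. □

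Two one-dimensional examples make the speed and the floor of Section 2 precise. The first is the Huber function, a familiar worst case for gradient descent [7].

**Proposition 4.** *Let $c_0=\sqrt\gamma D/(8\sigma_{\max})$. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, some problem in $\mathcal G$ has $\phi_k=\varepsilon$ for every $k$ that satisfies*

$$\sum_{i<k}\varepsilon\min\{1,\sqrt{\eta_i/\varepsilon^p}\}\le c_0. \tag{12}$$

*Proof.* Choose $\varepsilon_0$ with $\varepsilon_0^p\le\eta$ and $\varepsilon_0(2/L+\sigma_{\max})\le D/8$. Apply Lemma 1 to

$$F_0(x)=\max\{-\varepsilon,\min\{\varepsilon,Lx/2\}\},\qquad x_0=D/4.$$

As long as the iterates stay in $[D/8,3D/8]$, we have $F=\varepsilon$ at all trial points. Then (4) gives $\gamma\alpha_i^2\varepsilon^p\le\eta_i$. So the length of step $i$ is at most $\sigma_{\max}/\sqrt\gamma$ times the $i$-th term of (12). By induction, $x_0,\dots,x_k$ all lie in that interval. □

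The second example is a piecewise linear version of the cycle of Burdakov, Dai and Huang [5].

**Proposition 5.** *For a spectral implementation, $W_k(\mathcal G)\ge c\,\eta_k^{1/p}$.*

*Proof.* Let $b=2+\sqrt5$ and $\lambda=\min\{L/2,2/\sigma_0\}$. Let $G$ be the odd function with

$$G(x)=\lambda x\ \text{ on }[0,1],\qquad G(x)=\lambda\frac{x+b}{1+b}\ \text{ on }[1,\infty).$$

Since $\lambda\sigma_0\le2$ and $b^2=4b+1$, some $\xi\in(1,b]$ satisfies $\xi-\sigma_0G(\xi)=1$.

After the first step, the undamped iteration is the secant method. The secant through two points of $[1,\infty)$ vanishes at $-b$. The secant through $1$ and $-b$ has slope $\lambda/2$ and vanishes at $-1$. By symmetry, the undamped iterates are

$$\xi,\ 1,\ -b,\ -1,\ b,\ 1,\ -b,\ \dots$$

The quotients are $(1+b)/\lambda$ and $2/\lambda$, and both lie in $[\sigma_0,\sigma_{\max}]$. At all these points, $\lambda\le|G|\le2\lambda$.

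Apply Lemma 1 to $F_0(x)=\delta G(x/\delta)$ and $x_0=\delta\xi$. Here $\delta=c\,\eta_k^{1/p}$, with $c$ so small that $2(2\lambda\delta)^p\le\eta_k$ and $b\delta\le D/2$. The first $k$ undamped steps satisfy (4), so $\phi_k\ge\lambda\delta$. □

Theorem 2 characterizes the choice (3).

**Theorem 2.** *Assume (11). For every implementation:*

*(a) $W_k(\mathcal G)\ge c/k$;*

*(b) if $\sum_k\sqrt{\eta_k}<\infty$, then $\phi_k$ is a positive constant for some one-dimensional problem in $\mathcal G$;*

*(c) if $p=1$, then $W_k(\mathcal G)\asymp S_k^{-2}$.*

*For every spectral implementation:*

*(d) if $p=2$ and $\eta_k\asymp k^{-q}$ with $1<q\le2$, then $W_k(\mathcal G)\asymp k^{-q/2}$;*

*(e) $W_k(\mathcal G)=O(1/k)$ if and only if $p=2$ and $\eta_k\asymp k^{-2}$.*

*Proof.* For (a), take $\varepsilon=\min\{\varepsilon_0,c_0/k\}$ in Proposition 4. For (b), the series in (12), summed over all $i$, tends to zero with $\varepsilon$ by dominated convergence. For (c), take $\varepsilon=\min\{\varepsilon_0,c_0^2/S_k^2\}$ and use Theorem 1(b). Theorem 1(c) and Proposition 5 give (d), and hence the sufficiency in (e).

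Conversely, suppose that $W_k(\mathcal G)\le A/k$ for all $k\ge1$. Summability and the Cauchy–Schwarz inequality give $S_k^2=o(k)$, so (c) excludes $p=1$. With $p=2$, Proposition 5 gives $\eta_k=O(k^{-2})$.

For the opposite bound, fix an integer $H\ge1$ with $2A/H\le\min\{\varepsilon_0,c_0/2\}$. Given $m\ge1$, put $k=Hm$ and $\varepsilon=2A/k$. Since $W_k(\mathcal G)<\varepsilon$, condition (12) fails. Thus

$$c_0<\sum_{i<k}\min\{\varepsilon,\sqrt{\eta_i}\}\le m\varepsilon+k\sqrt{\eta_m}\le\frac{c_0}2+Hm\sqrt{\eta_m}.$$

Hence $\eta_m\ge(c_0/2H)^2m^{-2}$. □

**Remark.** The constant in the $O(1/k)$ bound is necessarily large when $\eta_0$ is small. Under (3), the sum in (12) is at most $\sqrt{\eta_0}\,(1+\log(k\varepsilon/\sqrt{\eta_0}))$ for $k\varepsilon\ge\sqrt{\eta_0}$. So, if $\eta_0\le c_0^2$,

$$\liminf_{k\to\infty}kW_k(\mathcal G)\ge\sqrt{\eta_0}\,\exp\big(c_0/\sqrt{\eta_0}-1\big).$$

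Theorem 2 therefore justifies the two exponents in (3), but not the scaling $\eta_0=\|F(x_0)\|$.

We now show that Theorem 1(a) is sharp. The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [17].

**Theorem 3.** *Assume (11). For every implementation and every positive, nonincreasing, summable tolerance sequence,*

$$W_k(\mathcal C)\asymp S_k^{-2/(4-p)}.$$

*In particular, $W_k(\mathcal C)\asymp1/\log(1+k)$ under (3).*

*Proof.* Only the lower bound remains to be proved. We prescribe the residual at each point that the algorithm evaluates, and afterwards extend these data to a mapping. We fix a large absolute integer $h_0$, and then a much larger absolute integer $K$.

*The residuals.* Let $J\ge1$ be an integer, to be chosen later. Put

$$T_0=\max\{\sigma_{\max},2/L\},\qquad T=40MT_0,\qquad d=\min\{D/(4T),\eta^{1/p}\},$$

$$\omega=2^{-J}/K,\qquad N=K4^J,\qquad \mu=1/N=K\omega^2,\qquad\varepsilon=\omega d.$$

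We work in $\mathbb C^{J+1}=\mathbb R^{2J+2}$ with the real inner product. Let $A$ be the diagonal matrix with entries

$$1-(1-\mu)\exp(\mathrm i\,\omega2^{-j}),\qquad j=0,\dots,J.$$

Then

$$\|A\|\le2\omega,\qquad\mu\|z\|^2\le\langle Az,z\rangle\le2\mu\|z\|^2. \tag{13}$$

Let $u_0$ have the coordinate $d$ for $j=0$, and $2^{(j-J)/2}d$ for $j=1,\dots,J$. Define

$$g_m=Au_m,\qquad u_{m+1}=u_m-g_m,\qquad\Delta_m=g_{m+1}-g_m=-Ag_m,\qquad\kappa_m=\langle Ag_m,g_m\rangle.$$

We have $(1-\mu)^N\ge1/4$, and $|1-re^{\mathrm i\psi}|\ge|\sin\psi|$ for real $r$. Therefore, for $0\le m\le N$,

$$\frac d4\le\|u_m\|\le\sqrt3\,d,\qquad\frac\varepsilon5\le\|g_m\|\le4\varepsilon,\qquad\|\Delta_m\|\le8\omega\varepsilon. \tag{14}$$

Since $\kappa_m\ge K\omega^2\varepsilon^2/25$, for large $K$ we have

$$(h_0+1)(8\omega\varepsilon)^2\le\kappa_m/2. \tag{15}$$

Comparing $g$ with $g_i$ and using (15), we obtain, for $0\le i,m<N$,

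$$\kappa_i/2\le\langle-g,\Delta_i\rangle\le2\kappa_i\quad\text{if }g\in[g_m,g_{m+1}]\text{ and }|i-m|\le h_0. \tag{16}$$

*The oracle.* The run is divided into stages $m=0,\dots,N-1$. Stage $m$ starts at an iterate $v_m$ whose residual is $g_m$, and $v_0=x_0=Tu_0$. We choose a number $P_m\in[T/2,2T]$, as specified below, and put

$$z_m=v_m-P_mg_m,\qquad\ell_m(x)=\frac{\langle x-z_m,\Delta_m\rangle}{T_0\kappa_m}.$$

During stage $m$, every evaluation is answered with

$$G_m(x)=g_m+\chi(\ell_m(x))\Delta_m,\qquad\chi(s)=\max\{0,\min\{1,s\}\}.$$

The stage ends at the first iterate with $\ell_m\ge3$. That iterate is $v_{m+1}$, and its residual is $g_{m+1}$.

Since $\|\Delta_m\|^2\le\kappa_m$, the mapping $G_m$ satisfies (2) with $1/L$ replaced by $T_0\ge\sigma_{\max}$. By (5), every accepted step therefore has $t_i>0$. By (16), such a step increases $\ell_m$ by at least $t_i/(2T_0)$ and by at most $2$.

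The iterates first run along the segment $[v_m,z_m]$, on which $G_m=g_m$. After passing $z_m$ they have the form $z_m-ag_m-bg_{m+1}$, with $a,b\ge0$ and $a+b\le2T_0\ell_m\le10T_0$. Let $a_m$ and $b_m$ be these coefficients for $v_{m+1}$. With $a_{-1}=0$, we choose

$$P_0=T,\qquad P_{m+1}=T-b_m-2a_m+a_{m-1}. \tag{17}$$

These numbers lie in $[T/2,2T]$. The rule (17) cancels the overshoots $a_m$ up to second differences, a device borrowed from sigma-delta quantization [6].

*The cost of a stage.* In a completed stage, consider the steps that begin and end on $[v_m,z_m]$. Their $t_i$ add up to at least $P_m-T_0\ge19MT_0$. Discard the first $M-1$ of them. Since $t_i\le T_0\alpha_i\le T_0$, the remaining steps have $\sum\alpha_i\ge1$. For each of them $\bar f_i=f_i=f_{i+1}$, so (4) gives $\gamma\alpha_i^2f_i\le\eta_i$. Hence the sum of $\sqrt{\eta_i}$ over the stage is at least $\sqrt\gamma(\varepsilon/5)^{p/2}$.

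Given $k\ge1$, let $J$ be the smallest positive integer for which

$$S_k<N\sqrt\gamma(\varepsilon/5)^{p/2}.$$

The right-hand side is a constant times $2^{J(4-p)/2}$, and $S_k\ge\sqrt{\eta_0}$. So $\varepsilon\ge cS_k^{-2/(4-p)}$. The $N$ stages cannot be completed in $k$ iterations. By (14), every residual returned in those iterations has norm at least $\varepsilon/10$.

*The extension.* Add to the data the point $0$ with residual $0$. By Lemma 2 of Appendix A, all data points lie in the ball $\|x\|\le D/2$, and the data satisfy (2) with $L/2$ in place of $L$. Equivalently, $x\mapsto x-\frac4LF_0(x)$ is nonexpansive on the data points, where $F_0$ denotes the prescribed residual. By Kirszbraun's theorem [11], a nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. This defines $F_0$ everywhere.

Since $\|g_0\|^p\le d^p\le\eta$, Lemma 1 gives a problem in $\mathcal C$. On that problem the implementation repeats the $k$ iterations just described, so $W_k(\mathcal C)\ge\varepsilon/10$. □

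## 5 Conclusions

For DF-SANE with nonincreasing summable tolerances, positive coefficients and a common steplength, we have established the following.

1. The residual tends to zero on every solvable cocoercive equation if and only if $\sum_k\sqrt{\eta_k}=\infty$.
2. On convex gradients with a bounded level set, the best possible worst-case order is $1/k$. A spectral implementation attains it exactly when $p=2$ and $\eta_k\asymp k^{-2}$.
3. On cocoercive mappings with a bounded level set, the worst-case order is $S_k^{-2/(4-p)}$, whatever the memory and the rule for $\sigma_k$.

The two classes thus call for different tolerances. With $p=2$ and $1<q<2$, their convergence exponents are $q/2$ and $1-q/2$, so what one class gains the other loses.

These are worst-case statements in exact arithmetic, and the constants are far from practical when $\sigma_{\max}=10^{10}$. Our examples are Lipschitz, and we do not claim that they are differentiable. The example of Theorem 3 has a dimension that grows with $k$, although under (3) only like $\log\log k$. The exact rate in a fixed dimension remains open. So does the behavior of the separate parabolic interpolations used in the code of [13].

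## Appendix A: Consistency of the oracle

We keep the notation of the proof of Theorem 3. Here $O(\cdot)$ hides absolute constants, independent of $h_0$ and $K$.

**Lemma 2.** *If $h_0$ and then $K$ are large enough, any two data pairs $(x,g)$ and $(x',g')$, including the pair $(0,0)$, satisfy*

$$\langle g'-g,x'-x\rangle\ge T_0\|g'-g\|^2. \tag{18}$$

*Moreover, $\|x\|\le2Td\le D/2$.*

*Proof.* Let $x$ and $x'$ be evaluated in stages $m$ and $m+h$, where $h\ge0$. The point $x_0$ is counted in stage $0$.

*Nearby stages: $h\le h_0$.* By (16), $\ell_i$ increases along the iterates of all stages within distance $h_0$ of stage $i$. In those stages its value at a trial point differs by at most $2$ from its value at the current iterate. Also, $\ell_i(v_i)=-P_i/T_0\le-2$ and $\ell_i(v_{i+1})\ge3$. Thus $\chi(\ell_i)=0$ at the points evaluated in the $h_0$ preceding stages, and $\chi(\ell_i)=1$ at those evaluated in the $h_0$ following stages.

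Both answers are therefore values of the single mapping

$$g_m+\sum_{i=m}^{m+h}\chi(\ell_i(\cdot))\Delta_i.$$

Put $\xi_i=\chi(\ell_i(x'))-\chi(\ell_i(x))$. Then $\xi_i(\ell_i(x')-\ell_i(x))\ge\xi_i^2$. By (14), (15) and the Cauchy–Schwarz inequality,

$$\langle g'-g,x'-x\rangle\ge T_0\sum_i\kappa_i\xi_i^2\ge T_0\Big\|\sum_i\xi_i\Delta_i\Big\|^2=T_0\|g'-g\|^2.$$

*Location of the points.* By (17),

$$z_{m+1}-z_m=-Tg_{m+1}-a_mg_m+(2a_m-a_{m-1})g_{m+1}.$$

Since $z_0=Tu_1$ and $g_i-2g_{i+1}+g_{i+2}=A^2g_i$, induction gives

$$z_m=Tu_{m+1}+a_{m-1}g_{m+1}-TR_m,\qquad R_m=\frac1T\sum_{i<m}a_iA^2g_i.$$

Every point evaluated in stage $m$ has the form $x=z_m-ag_m-bg_{m+1}$ with $|a|,|b|\le3T$. Its residual is $g=Au$, where $u=u_m-\chi(\ell_m(x))g_m$. Both $g_m$ and $g_{m+1}$ are within $8\omega\varepsilon$ of $g$. Therefore

$$x/T=u+\beta g+e-R_m,\qquad|\beta|=O(1),\qquad\|e\|=O(\omega\varepsilon), \tag{19}$$

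for some real $\beta$ and some vector $e$. By (13) and (14),

$$\|R_{m+h}-R_m\|=O(h\omega^2\varepsilon). \tag{20}$$

*The pair $(0,0)$.* Since $N\omega^2\le1$, (19) and (20) give $x/T=u+O(\varepsilon)$. For large $K$ it follows that $\|x\|\le2Td$. Also $\|u\|\ge d/8$, so

$$\langle g,x\rangle/T\ge\mu\|u\|^2-O(\varepsilon^2)\ge\big(K/64-O(1)\big)\varepsilon^2\ge\|g\|^2.$$

*Distant stages: $h>h_0$.* We first show that different windings of the spiral stay apart:

$$\|u_{m+h}-u_m\|^2\ge h\min\{h,K\}\,\varepsilon^2/100. \tag{21}$$

The modulus of coordinate $j$ of $u_{m+h}-u_m$ is at least $\frac14|\sin(h\omega2^{-j})|$ times coordinate $j$ of $u_0$. If $h\omega\le1$, the coordinate $j=0$ gives (21). Otherwise, since $N\omega=2^J$, there is $j\in\{1,\dots,J\}$ with $2^{j-1}<h\omega\le2^j$. For this $j$ the sine is at least $\sin\frac12$, and $2^{j-J}d^2\ge Kh\varepsilon^2$. This proves (21).

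Let $u'$ be the vector associated with $x'$, and put $Y=\|u'-u\|$. For $K\ge h_0\ge160$, (14) and (21) give

$$Y^2\ge h_0h\,\varepsilon^2/400. \tag{22}$$

By (13),

$$\langle g'-g,u'-u\rangle\ge\mu Y^2,\qquad\|g'-g\|^2\le4\omega^2Y^2=4\mu Y^2/K. \tag{23}$$

It remains to bound the contributions of the other terms in (19). Along the segment $[g_i,g_{i+1}]$ the squared norm varies by at most $4\kappa_i=O(\mu\varepsilon^2)$, by (16). Hence, by (22),

$$\big|\|g'\|^2-\|g\|^2\big|=O(\mu h\varepsilon^2)=O(\mu Y^2/h_0).$$

Both $|\langle g'-g,g\rangle|$ and $|\langle g'-g,g'\rangle|$ are at most

$$\tfrac12\|g'-g\|^2+\tfrac12\big|\|g'\|^2-\|g\|^2\big|=O(1/K+1/h_0)\,\mu Y^2.$$

This bounds the terms that contain $\beta$ and $\beta'$.

Finally, $h\omega^2\le1$ implies $h\omega\le\sqrt h$. By (20) and (22), the terms that contain $e$, $e'$ and $R_{m+h}-R_m$ contribute at most

$$2\omega Y\cdot O(\omega\varepsilon+h\omega^2\varepsilon)=O(\omega^2Y\sqrt h\,\varepsilon)=O(\mu Y^2/K).$$

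Combining these estimates with (23), for large $h_0$ and $K$,

$$\frac1T\langle g'-g,x'-x\rangle\ge\mu Y^2\big(1-O(1/h_0+1/K)\big)\ge\frac{\mu Y^2}2\ge\|g'-g\|^2.$$

Since $T\ge T_0$, (18) follows. □
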